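# Model-checking positive equality-free logic over Ramsey structures defined by forbidden triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a homogeneous Ramsey structure in a finite binary signature that is defined by forbidden triangles. Let $\mathcal B$ be any structure of finite relational signature that is first-order interpretable in $\mathcal A$. We prove that model-checking positive equality-free logic on $\mathcal B$ is in Logspace, NP-complete, co-NP-complete or Pspace-complete. This contains the four tetrachotomies of Bodirsky, Kozik, Madelaine, Martin and Wrona. It also covers every template interpretable in the Random Graph, the random partial order, an integer-valued Urysohn space of finite diameter, or a finite free superposition of these. We further show that the criterion separating the cases is undecidable when both $\mathcal A$ and $\mathcal B$ are part of the input.

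## 1 Introduction

Positive equality-free logic is the fragment of first-order logic built with $\forall,\exists,\wedge,\vee$. We write $\mathrm{MC}(\mathcal B)$ for the problem of evaluating its sentences on a fixed template $\mathcal B$. For finite templates, Madelaine and Martin [12] proved a tetrachotomy between Logspace, NP-complete, co-NP-complete and Pspace-complete.

Building on [4], Bodirsky, Kozik, Madelaine, Martin and Wrona [5] recast this classification in terms of sentences that *break* a connective. Breaking $\wedge$ gives NP-hardness, breaking $\vee$ gives co-NP-hardness, and breaking both gives Pspace-hardness. If neither breaks, the problem is in Logspace. All this holds for infinite templates too, so the main task is to prove membership in NP when $\vee$ does not break. They did this for finite templates, equality languages, temporal languages and first-order expansions of the Random Graph. The remaining reducts of the Random Graph were left open.

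We prove the tetrachotomy for every template interpretable in a homogeneous binary Ramsey structure defined by forbidden triangles (Theorem 11). Homogeneous binary structures defined by forbidden triangles are familiar in constraint satisfaction as the normal representations of finite relation algebras; see [7]. The theorem contains the four classifications of [5] and settles the case left open there. It also applies to structures in which one choice of an edge constrains many others, such as metric spaces and the random partial order.

The algorithms of [5] for infinite templates rest on explicit strategies for Universal, such as always playing a new minimum. We extract a strategy from the assumption that $\vee$ does not break. In it, Universal treats each element according to a word, which lists the types between that element and his earlier moves. The resulting function on words need not be computable. We make it depend on a bounded amount of information by inserting dummy moves, using the Graham–Rothschild theorem [9]. The main difficulty is to insert these moves consistently with the forbidden triangles, before knowing how the game will continue.

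Ramsey arguments over constants are standard in this area [6]. Parameter words have been used to derive Ramsey theorems for partial orders and metric spaces, for example in [10, 13]. We borrow both ideas.

The authors of [5] remark that their criterion comes without a procedure for applying it. In the generality of our theorem there is no such procedure: it is undecidable whether $\vee$ breaks (Theorem 14).

Sections 2 and 3 contain the definitions and what we need from [5]. Section 4 extracts the strategy, and Section 5 turns it into an NP algorithm. Section 6 treats the meta-problem, and Section 7 revisits an example from [5].

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. Structures are countable and non-empty, with finite relational signature. Unless stated otherwise, formulas over a template are positive and equality-free. We take instances in the form
$$\forall x_1\exists y_1\dots\forall x_n\exists y_n\,\theta, \tag{1}$$
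with $\theta$ quantifier-free, and view them as games between Universal (he) and Existential (she).

A structure is *binary* if its relations have arity at most two. It is *homogeneous* if every isomorphism between finite substructures extends to an automorphism. Let $\mathcal A$ be both. We write $\operatorname{tp}(a,b)$ for the orbit of the pair $(a,b)$, where $a=b$ is allowed. These orbits form a finite set $\Sigma$, whose members we call *letters*.

A *network* is a finite set of points with a letter $\operatorname{tp}(p,q)$ for each ordered pair. We specify only one of $\operatorname{tp}(p,q)$ and $\operatorname{tp}(q,p)$, the converse and diagonal letters being implied. A network is *realisable* if some map to $A$, not necessarily injective, produces its letters. By homogeneity, tuples with the same network lie in the same orbit. Hence two realisable networks that agree on their common points have a common realisable extension, which we call an *amalgam*.

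A *triangle* is a network on at most three points. We say that $\mathcal A$ is *defined by forbidden triangles* if a network is realisable whenever all its triangles are.

The structure $\mathcal A$ is *Ramsey* if the following holds for every $k$, every finite colouring of $A^k$ and every finite $F\subseteq A$. There is an automorphism $\gamma$ such that the colour of $\gamma\bar x$, for $\bar x\in F^k$, depends only on the orbit of $\bar x$. For linearly ordered structures this is the usual Ramsey property of the class of finite substructures.

A structure $\mathcal B$ is *interpretable* in $\mathcal A$ if there are a definable set $D\subseteq A^d$ and a surjection $D\to B$ under which equality and the relations of $\mathcal B$ have definable preimages. Definitions are first-order and without parameters. When $D=A=B$ and the surjection is the identity, $\mathcal B$ is a *first-order reduct* of $\mathcal A$.

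**Lemma 1.** *Let $\mathcal B_0$ be interpretable in a homogeneous binary Ramsey structure $\mathcal A_0$ defined by forbidden triangles. Then $\mathcal B_0$ satisfies the same equality-free sentences as a first-order reduct $\mathcal B$ of a homogeneous binary structure $\mathcal A$ that is defined by forbidden triangles and has the following property.*

*(V) For all $t\ge1$, all $u_1,\dots,u_t\in A$, every finite colouring $c$ of $A$ and every finite $F\subseteq A$, there is an automorphism $\alpha$ fixing each $u_i$ such that $c(\alpha x)$, for $x\in F$, depends only on the word $\operatorname{tp}(x,u_1)\cdots\operatorname{tp}(x,u_t)$.*

*Proof.* Let $\mathcal B$ be the domain $D$ of the interpretation, with the preimages of the relations of $\mathcal B_0$. The surjection preserves and reflects these relations, so the two structures agree on equality-free sentences.

Let $\mathcal A$ be $D$ with one relation for each $\operatorname{Aut}(\mathcal A_0)$-orbit on $D^2$. A finite partial isomorphism of $\mathcal A$ preserves the letters between all coordinates, so it is induced by an automorphism of $\mathcal A_0$. Thus $\mathcal A$ is homogeneous and $\mathcal B$ is a first-order reduct of it. Any three coordinates come from at most three elements of $D$, so $\mathcal A$ is defined by forbidden triangles.

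For (V), choose for each $\bar u'$ in the orbit of $\bar u$ an automorphism $\beta_{\bar u'}$ sending $\bar u'$ to $\bar u$. Colour $(\bar u',x')$ by $c(\beta_{\bar u'}x')$. The Ramsey property of $\mathcal A_0$ gives $\gamma$ such that the colour of $(\gamma\bar u,\gamma x)$, for $x\in F$, depends only on the orbit of $(\bar u,x)$. Take $\alpha=\beta_{\gamma\bar u}\gamma$. ∎

**Lemma 2.** *For $\mathcal A$ and $\mathcal B$ as in Lemma 1, $\mathrm{MC}(\mathcal B)$ is in Pspace.*

*Proof.* Let the players extend a realisable network one point at a time. Realisability is checked on triangles, and the network determines the truth of each atom. This takes alternating polynomial time. ∎

### 2.1 The principle of duality

Let $\mathsf Q$ be a quantifier prefix. Following [5], a sentence $\mathsf Q(\phi_1\wedge\phi_2)$ *breaks* $\wedge$ on $\mathcal B$ if it is false while $\mathsf Q\phi_1$ and $\mathsf Q\phi_2$ are true. A sentence $\mathsf Q(\psi_1\vee\psi_2)$ *breaks* $\vee$ if it is true while $\mathsf Q\psi_1$ and $\mathsf Q\psi_2$ are false. The $\phi_i$ and $\psi_i$ may contain quantifiers. A connective *breaks* if some sentence breaks it.

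Let $\overline{\mathcal B}$ arise from $\mathcal B$ by complementing every relation. De Morgan's laws give the following.

**Lemma 3** ([12, 5])**.** *The connective $\wedge$ breaks on $\mathcal B$ iff $\vee$ breaks on $\overline{\mathcal B}$. The problem $\mathrm{MC}(\mathcal B)$ is in co-NP iff $\mathrm{MC}(\overline{\mathcal B})$ is in NP.*

## 3 Hardness

The two lemmas of this section are from [5] and hold for every template. We include short proofs.

**Lemma 4.** *$\mathrm{MC}(\mathcal B)$ is NP-hard if $\wedge$ breaks, co-NP-hard if $\vee$ breaks, and Pspace-hard if both break.*

*Proof.* Let $\mathsf Q(\phi_1\wedge\phi_2)$ break $\wedge$, and let $h$ be one of the six monotone Boolean functions of two arguments. By inspection, $\mathsf Q\,h(\phi_1,\phi_2)$ has the value $h(1,0)\vee h(0,1)$. Likewise, if $\mathsf Q'(\psi_1\vee\psi_2)$ breaks $\vee$, then $\mathsf Q'h(\psi_1,\psi_2)$ has the value $h(1,0)\wedge h(0,1)$.

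Take a prenex quantified Boolean formula with negations only on variables. Replace $\exists p$ by a fresh copy of $\mathsf Q$, and replace $p,\neg p$ by the corresponding copies of $\phi_1,\phi_2$. Treat $\forall p$ in the same way with $\mathsf Q',\psi_1,\psi_2$. Eliminating the blocks from the inside out shows that truth is preserved. Formulas with only one kind of quantifier give the first two claims. ∎

**Lemma 5.** *If neither connective breaks, then $\mathrm{MC}(\mathcal B)$ is in Logspace.*

*Proof.* By induction on $\theta$, the value of a sentence $\mathsf Q\theta$ is obtained by replacing each atom $\alpha$ of $\theta$ with the value of $\mathsf Q\alpha$. After deleting vacuous quantifiers and renaming variables, there are only finitely many sentences $\mathsf Q\alpha$. So a fixed table reduces the problem to Boolean formula evaluation, which is in Logspace [11]. ∎

## 4 A strategy for Universal

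From here to the end of Section 5.3, $\mathcal A$ and $\mathcal B$ are as in Lemma 1, and **$\vee$ does not break on $\mathcal B$**.

A *position* is a finite sequence $\bar a$ of elements of $A$, each entry being declared universal or existential. These declarations form a prefix $\mathsf Q$. The position is *good* if, for every formula $\phi$,
$$\mathcal B\models\phi(\bar a)\quad\text{implies}\quad\mathcal B\models\mathsf Q\phi .$$
The empty position is good. Goodness is preserved by automorphisms, by deleting entries, and by permuting or repeating entries within a run of existential entries. The last claim holds because $\exists y\,\phi(y,y)$ implies $\exists y\exists y'\phi(y,y')$.

**Lemma 6.** *A good position stays good when any existential entry is appended, and when a suitable universal entry is appended.*

*Proof.* For the first claim, apply goodness to $\exists y\,\phi(\bar a,y)$.

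Suppose the second fails. Then for each $b\in A$ there is a formula $\phi_b$ such that $\phi_b(\bar a,b)$ is true and $\mathsf Q\forall y\,\phi_b$ is false. The tuples $(\bar a,b)$ fall into finitely many orbits. So $\forall y\bigvee_i\phi_{b_i}(\bar a,y)$ holds for some finite list of elements $b_i$. By goodness, $\mathsf Q\forall y\bigvee_i\phi_{b_i}$ is true. Since $\vee$ does not break, some $\mathsf Q\forall y\,\phi_{b_i}$ is true, a contradiction. ∎

The *word* of an existential entry $x$ is $w(x)=\operatorname{tp}(x,u_1)\cdots\operatorname{tp}(x,u_s)$, where $u_1,\dots,u_s$ are the universal entries before it. Given $\rho\in\Sigma$ and $f\colon\Sigma^+\to\Sigma$, a position is an *$f$-play* if:

- it begins with a universal entry that is the first coordinate of a pair in $\rho$;
- $\operatorname{tp}(u,u')=\rho$ whenever a universal entry $u$ precedes a universal entry $u'$;
- $\operatorname{tp}(x,u)=f(w(x))$ whenever an existential entry $x$ precedes a universal entry $u$.

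**Lemma 7.** *There are $\rho$ and $f$ such that*

*(a) every $f$-play is good, and*

*(b) every $f$-play can be extended to an $f$-play by appending a universal entry.*

*Proof.* Enumerate $A$ as $a_1,a_2,\dots$, with repetitions if it is finite. By Lemma 6 there is a sequence
$$a_1,\ v_1,\ a_1,a_2,\ v_2,\ a_1,a_2,a_3,\ v_3,\ \dots$$
whose initial segments are all good, where the $v_n$ are the universal entries. Taking limits along a fixed non-principal ultrafilter, put
$$\chi(z)=\lim_n\operatorname{tp}(z,v_n),\qquad \rho=\lim_n\chi(v_n).$$

Consider the positions $(v_{n_1},X_1,\dots,v_{n_t},X_t)$, with $n_1<\dots<n_t$ and existential runs $X_s$, such that:

- $\chi(v_{n_s})=\rho$ for all $s$;
- $\operatorname{tp}(z,v_{n_s})=\chi(z)$ for every entry $z$ before $v_{n_s}$;
- for $s<t$, the entries of $X_s$ are among $a_1,\dots,a_{n_{s+1}}$.

Label each existential entry $x$ by $\chi(x)$. Let $\mathcal W$ consist of these labelled positions and their images under automorphisms, the labels being carried along. It has four properties.

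1. Its members are good. This follows from the preservation properties above and Lemma 6.
2. It is closed under deleting, permuting and repeating entries within existential runs.
3. Any existential entries can be appended to a member, with suitable labels.
4. A universal entry $u$ can be appended to a member, where $\operatorname{tp}(z,u)$ is $\rho$ for universal $z$ and is the label of $z$ for existential $z$. Indeed, the indices $n$ for which $v_n$ is suitable form a set in the ultrafilter.

We define $f$ on $\Sigma^t$ by induction on $t$. We ensure that every $f$-play with $t$ universal entries belongs to $\mathcal W$ when each $x$ is labelled by $f(w(x))$. Properties 1 and 4 then give the lemma.

Fix an $f$-play $u_1,\dots,u_t$ with no existential entries. It exists by property 4 and is unique up to automorphism. For finite $F\subseteq A$, let
$$P_F=(u_1,X_1,\dots,u_{t-1},X_{t-1},u_t,F).$$
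Here $X_s$ lists those $x\in F$ for which
$$\operatorname{tp}(x,u_j)=f\bigl(\operatorname{tp}(x,u_1)\cdots\operatorname{tp}(x,u_s)\bigr)\qquad(s<j\le t),$$
each labelled by this letter.

By induction, property 4 and homogeneity, the part of $P_F$ up to $u_t$ is in $\mathcal W$. By property 3, some labelling of the last run puts $P_F$ in $\mathcal W$. By property 2 and compactness, a single map $c\colon A\to\Sigma$ provides such a labelling for every $F$.

Given $F$, apply (V) to $c$ and obtain $\alpha$. Since $P_{\alpha F}=\alpha P_F$, labelling the last run by $x\mapsto c(\alpha x)$ also puts $P_F$ in $\mathcal W$. This labelling is a function of the word. There are finitely many functions $\Sigma^t\to\Sigma$, so by property 2 one of them works for all $F$. We take it as $f$ on $\Sigma^t$. Up to automorphism, every $f$-play with $t$ universal entries arises from some $P_F$ by the operations in property 2. This completes the induction. ∎

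We fix these $\rho$ and $f$.

## 5 The case of forbidden triangles

If $f$ were computable in polynomial time, we could guess an $f$-play satisfying $\theta$. In its place we shall use a finite table $g$.

### 5.1 A lemma on words

For a word $\Lambda$, let $\operatorname{first}(\Lambda)$ list its distinct symbols in order of first occurrence.

The Graham–Rothschild theorem [9] says the following. For all $k\le m$ and any number of colours, there is $N$ such that every colouring of the $k$-class partitions of $[N]$ is constant on the $k$-class coarsenings of some $m$-class partition.

Words of length $N$ with a given value of $\operatorname{first}$ correspond to partitions of $[N]$ with a given number of classes. Apply the theorem once for each such value, and number classes by their least elements. This gives the form we need.

**(GR)** For every finite alphabet $\Omega$, every $m$ and any number of colours, there is $N$ with the following property. Every colouring of $\Omega^N$ admits a surjection $\pi\colon[N]\to\{0,\dots,m\}$ such that the colour of $\Lambda\circ\pi$, for $\Lambda\colon\{0,\dots,m\}\to\Omega$, depends only on $\operatorname{first}(\Lambda)$.

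Put $r=|\Sigma|^2+|\Sigma|+1$. A *description* $d$ over $m$ consists, for some $1\le j\le r$, of

- *cuts* $1\le c_1<\dots<c_j\le m$,
- letters $\sigma_1,\dots,\sigma_j$, and
- maps $\lambda_1,\dots,\lambda_j\colon\{0,\dots,m\}\to\Sigma$.

A *layout* over $m$ is a word $\Pi$ over $\{0,\dots,m\}$ with marked places $p_1<\dots<p_m$ such that $\Pi(p_s)=s$.

A description and a layout together define a word $W(d,\Pi)$ of length $p_{c_j}$. Its letter at $p_{c_l}$ is $\sigma_l$. Its letter at any other place $q$ is $\lambda_l(\Pi(q))$, where $l$ is least with $q<p_{c_l}$.

Let $\Omega_j=\Sigma^j\times\{0,\dots,j\}$ and $\Omega=\Omega_1\cup\dots\cup\Omega_r$. Define $\Lambda_d\colon\{0,\dots,m\}\to\Omega_j$ by
$$\Lambda_d(i)=(\lambda_1(i),\dots,\lambda_j(i),\mu(i)).$$
The *marker* $\mu(i)$ is $l$ if $i=c_l$, and is $0$ if $i$ is not a cut. The *outline* of $d$ is
$$o(d)=(\sigma_1\cdots\sigma_j,\ \operatorname{first}(\Lambda_d)).$$
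All outlines lie in one finite set $O$, independent of $m$.

**Lemma 8.** *There is $g\colon O\to\Sigma$ such that, for every $m$, some layout $\Pi_m$ satisfies $f(W(d,\Pi_m))=g(o(d))$ for all descriptions $d$ over $m$.*

*Proof.* First fix $m$. By Ramsey's theorem, choose $K$ as follows. Whenever the subsets of $[K]$ of size at most $r$ are coloured by functions $O\to\Sigma$, there is an $m$-element set within which the colour depends only on the size.

For $N$ to be chosen, order the places $(k,v)\in[K]\times[N]$ lexicographically. Suppose we are given $j\le r$, numbers $k_1<\dots<k_j$ in $[K]$, letters $\bar\sigma\in\Sigma^j$, and a word $\Theta\in\Omega_j^N$ containing each of the markers $1,\dots,j$. Let $q_l=(k_l,v_l)$, where $v_l$ is the first place of $\Theta$ with marker $l$. Define a word $V(\bar k,\bar\sigma,\Theta)$ on the places up to $q_j$. Its letter at $q_l$ is $\sigma_l$. Its letter at any other place $(k,v)$ is the $l$-th coordinate of $\Theta(v)$, where $l$ is least with $(k,v)<q_l$.

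Colour each such $\Theta$ by the function $(\bar k,\bar\sigma)\mapsto f(V(\bar k,\bar\sigma,\Theta))$. Give all remaining words of $\Omega^N$ one extra colour. The number of colours is bounded independently of $N$, so (GR) supplies $N$ and $\pi$. For each $\bar k$ there is now a function $g_{\bar k}\colon O\to\Sigma$ such that
$$f(V(\bar k,\bar\sigma,\Lambda_d\circ\pi))=g_{\bar k}(o(d))$$
for every description $d$ with $|\bar k|$ cuts and letters $\bar\sigma$.

Choose $h_1<\dots<h_m$ in $[K]$ within which $g_{\bar k}$ depends only on $|\bar k|$. Let $\Pi(k,v)=\pi(v)$ and $p_s=(h_s,\min\pi^{-1}(s))$. Then
$$W(d,\Pi)=V\bigl((h_{c_1},\dots,h_{c_j}),\bar\sigma,\Lambda_d\circ\pi\bigr).$$
So $f(W(d,\Pi))$ is a function of $o(d)$.

It remains to make this function independent of $m$. Some function $g$ works for infinitely many $m'$. Given $m$, take such an $m'\ge m$. In its layout, replace every symbol greater than $m$ by $0$ and keep only the first $m$ marks. A description over $m$ extends to one over $m'$ by setting $\lambda_l(i)=\lambda_l(0)$ for $i>m$. The extension has the same outline and defines the same word. So $g$ works for $m$. ∎

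### 5.2 Certificates

A *certificate* for the sentence (1) consists of:

- numbers $1\le s_1<t_1<\dots<s_n<t_n\le m$;
- descriptions $d_1,\dots,d_n$ over $m$, where the last cut of $d_i$ is $t_i$;
- a network on $y_1,\dots,y_n$.

For a layout $\Pi$, extend this network to a network $\mathcal N(\Pi)$ by adding a point $u_q$ for each place $q$. Put $\operatorname{tp}(u_q,u_{q'})=\rho$ for $q<q'$, and
$$\operatorname{tp}(y_i,u_q)=\begin{cases}\text{the $q$-th letter of }W(d_i,\Pi)&\text{if }q\le p_{t_i},\\ g(o(d_i))&\text{if }q>p_{t_i}.\end{cases}$$

The certificate is *valid* if $\mathcal N(\Pi)$ is realisable for every layout $\Pi$, and $\theta$ holds when each $x_i$ is read as $u_{p_{s_i}}$. The letters needed to evaluate $\theta$ do not depend on $\Pi$.

**Lemma 9.** *Validity can be checked in polynomial time. If a sentence has a valid certificate, then it is true, and it has a valid certificate with $m=O(n)$.*

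*Proof.* The letter $\operatorname{tp}(y_i,u_q)$ depends only on $i$, on $\Pi(q)$, and on how $q$ compares with the marked places. Let $\Pi^\circ$ be the layout with two copies of $01\cdots m$ in each of the $m+1$ gaps around the marked places. Every triangle of every $\mathcal N(\Pi)$ occurs in $\mathcal N(\Pi^\circ)$. So it suffices to check this one network, which has polynomial size.

Given a valid certificate, realise $\mathcal N(\Pi_m)$. List the $u_q$ in order as universal entries, and insert each $y_i$ as an existential entry directly after $u_{p_{t_i}}$. By Lemma 8 this is an $f$-play, so it is good. Deleting all universal entries except the $u_{p_{s_i}}$ leaves a good position satisfying $\theta$. Hence the sentence is true.

To shrink the certificate, keep $0$, the $s_i$, all cuts, and the indices at which a symbol first occurs in some $\Lambda_{d_i}$. Discard the other numbers and renumber. At most $n(1+r+|\Omega|)$ positive numbers remain, and no outline changes. Each layout for the new certificate becomes one for the old certificate when the missing marked places are reinserted. So each new network is a subnetwork of an old one, and validity is preserved. ∎

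### 5.3 Finding a certificate

To construct a certificate we must avoid a circle. The description of $y_i$ has to fit with the later moves, while those moves depend on its outline through $g$. We therefore choose descriptions for all continuations of the game at once.

**Lemma 10.** *Every true sentence has a valid certificate.*

*Proof.* Fix a winning strategy for Existential in (1).

**The game tree.** We build a finite tree of universal and existential nodes. Each node carries an element of $A$, with which we identify it when writing types. The root is universal and is the first coordinate of a pair in $\rho$. A universal node with fewer than $n$ existential ancestors has one child, namely Existential's answer. The other universal nodes are leaves.

Edges leaving existential nodes will carry labels. For an ancestor $z$ of an existential node $y$, let $\chi_y(z)$ be $\rho$ if $z$ is universal. Otherwise let it be the label on the edge from $z$ towards $y$. Call a letter $\sigma$ *admissible at $y$* if there are $u,u'\in A$ with
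$$\operatorname{tp}(u,u')=\rho,\qquad \operatorname{tp}(y,u)=\operatorname{tp}(y,u')=\sigma,$$
and with $\operatorname{tp}(z,u)=\operatorname{tp}(z,u')=\chi_y(z)$ for every ancestor $z$. For each admissible $\sigma$, give $y$ one such $u$ as a universal child, and label the edge by $\sigma$.

Now regard each edge as a real unit interval, and attach one more open unit interval before the root. For points of this geometric tree, write $t<t'$ if $t$ comes strictly earlier on the path to $t'$. Define $\chi_t(z)$ as above for every point $t$ and node $z<t$.

We shall put countably many further universal nodes inside the edges, maintaining
$$\operatorname{tp}(z,u)=\chi_u(z)\quad\text{for every universal node $u$ and every node } z<u. \tag{2}$$

**Columns.** Let $X_t$ be the finite set of existential nodes greater than $t$. Call a node *fixed at $t$* if it is less than $t$, or if it is universal and greater than $t$.

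Given $S\subseteq X_t$ and $\gamma\colon S\to\Sigma$, add to $S$ and the fixed nodes a new point $w$, with

- $\operatorname{tp}(z,w)=\chi_t(z)$ for nodes $z<t$;
- $\operatorname{tp}(w,u)=\rho$ for universal nodes $u>t$;
- $\operatorname{tp}(x,w)=\gamma(x)$ for $x\in S$.

Call $\gamma$ a *partial column at $t$* if all the resulting triangles are realisable. Call it a *column* if moreover $S=X_t$.

*Claim 1. As long as (2) holds, the empty map is a partial column, and every partial column extends to a column.*

Consider a triangle $w,z,z'$ with $z,z'$ fixed. Suppose first that both are universal. If they are comparable, the triangle is that of an $f$-play of three universal entries. If they are incomparable, both are greater than $t$ and greater than the root, and the root realises $w$.

Otherwise, let $z$ be the last existential node of the two, so that $z<t$. If $z'<z$, then the child of $z$ in the direction of $t$ realises $w$, by (2). If $z'>z$, then $z'$ is universal. The triangle is then realised by $z$ and the two witnesses to the admissibility of $\chi_t(z)$. So the empty map is a partial column.

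Now let $\gamma$ be a partial column on $S$, and let $Z$ be a finite set of fixed nodes. The network on $Z\cup S\cup\{w\}$ is realisable, because its triangles are. Amalgamating it with $Z\cup X_t$ extends $\gamma$ to $X_t$. There are finitely many possible extensions, so one of them works for all $Z$. This proves Claim 1.

For $x\in X_t$, let the *list* $L_t(x)$ consist of the letters $\sigma$ for which $x\mapsto\sigma$ is a partial column at $t$. A map $\gamma$ is a partial column exactly when its values lie in the lists and all triangles $w,x,x'$ with $x,x'\in S$ are realisable. The latter condition does not involve $t$.

**Filling the edges.** Enumerate the triples $(J,x,\sigma)$, where $J$ is an open subinterval of an edge with rational endpoints, $x$ is an existential node after $J$, and $\sigma\in\Sigma$. Treat them in turn. If $\sigma\in L_t(x)$ for some unoccupied $t\in J$, extend $x\mapsto\sigma$ to a column at $t$. Realise $w$ in $A$ and put it at $t$ as a new universal node. This is possible because only finitely many nodes exist at that stage, and it preserves (2).

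From now on, columns and lists refer to the tree with all these nodes added. Lists only shrink during the process. Therefore:

$(*)$ If $t$ is unoccupied and $\sigma\in L_t(x)$, then every neighbourhood of $t$ contains a universal node $u$ with $\operatorname{tp}(x,u)=\sigma$.

**Cuts and threads.** For $t<x$, the list $L_t(x)$ is determined by the two sets
$$\{(\chi_t(z),\operatorname{tp}(x,z)) : z<t\text{ a node}\},\qquad \{\operatorname{tp}(x,u): u>t\text{ a universal node}\}.$$
As $t$ moves along the path to $x$, the first set grows and the second shrinks. So there are at most $|\Sigma|^2+|\Sigma|$ points $t<x$ at which this pair of sets is not locally constant along the path. Call these points, together with $x$ itself, the *cuts* of $x$. There are at most $r$ of them.

The *breakpoints* are the nodes of the original finite tree together with the cuts of all existential nodes. Number them $1,\dots,m$ in a way that respects $<$. Removing them leaves finitely many open intervals, which we call *cells*. Write $s^-$ for the cell ending at the breakpoint $s$. The lists, and hence the partial columns, are the same at all points of a cell.

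A *thread* chooses a column $\gamma_J$ for every cell $J$, subject to one condition. If consecutive cells $J,J'$ on the path to $x$ are separated by a breakpoint that is not a cut of $x$, then $\gamma_J(x)=\gamma_{J'}(x)$.

*Claim 2. Every partial column on a cell extends to a thread.*

Join each cell $s^-$ to the cells beginning at $s$. This makes the cells into a tree. Extend the given partial column to a column, and proceed outwards through this tree. When crossing a breakpoint $s$, keep the letters of those $x$ that come after both cells and have no cut at $s$. Their lists are unchanged, so these letters form a partial column on the new cell. Extend it by Claim 1. This proves Claim 2.

We now choose threads $\gamma^0,\dots,\gamma^m$ and maps $\nu_1,\dots,\nu_m$. Let $\gamma^0$ be any thread.

- Suppose the breakpoint $s$ is occupied by a universal node $z$. Put $\nu_s(x)=\operatorname{tp}(x,z)$ for $x\in X_s$. This is a column at $s$, since $z$ realises $w$. Its restriction to the nodes with no cut at $s$ is therefore a partial column on $s^-$. Let $\gamma^s$ be a thread extending that restriction.
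- For every other $s$, let $\gamma^s$ be any thread, and put $\nu_s=\gamma^s_{s^-}$.

Each existential node $x$ receives a description $d_x$ over $m$. Its cuts $c_1<\dots<c_j$ are the cuts of $x$, and $\sigma_l=\nu_{c_l}(x)$. The letter $\lambda_l(i)$ is the common value of $\gamma^i_J(x)$ on the cells $J$ of the path between $c_{l-1}$ and $c_l$. For $l=1$ we use the cells before $c_1$.

**Choosing a branch.** Call a path from the start of the tree *correct* if, whenever it leaves an existential node $y$, it takes the edge labelled $g(o(d_y))$. Consider a correct path ending at an existential node or at a universal leaf. Its existential nodes, with their descriptions and their actual mutual types, define networks $\mathcal N(\Pi)$ as in Section 5.2. If the path ends at an existential node numbered $s$, we omit the places after $p_s$.

*Claim 3. These networks are realisable for every layout $\Pi$.*

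For a place $q$, let $s$ be the first breakpoint on the path with $q\le p_s$. If $q=p_s$ and a universal node occupies $s$, assign $q$ to that node. Otherwise assign $q$ to the cell $s^-$. If there is no such $s$, the path ends at a universal leaf, and we assign $q$ to it.

Suppose $q$ is assigned to a node $z$. Then $\operatorname{tp}(y,u_q)=\operatorname{tp}(y,z)$ for each existential $y$ on the path. For $y<z$ this follows from correctness and (2). For $y>z$ it follows from the choice of $\nu_s$ and $\gamma^s$.

Suppose $q$ is assigned to a cell $J$. Then $\operatorname{tp}(y,u_q)$ is the label on the edge leaving $y$ if $y$ is before $J$. It is $\gamma_J^{\Pi(q)}(y)$ if $y$ is after $J$.

In both cases, every triangle $y,y',u_q$ is realisable.

Next consider a triangle $y,u_q,u_{q'}$. Unoccupied points are dense. So, by $(*)$, every letter in the list of $y$ on a cell occurs as $\operatorname{tp}(y,u)$ at a dense set of universal nodes $u$ in that cell. Consequently $W(d_y,\Pi)$ can be read along an increasing sequence of universal nodes less than $y$.

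If both places belong to this word, two of those nodes realise the triangle with $y$. If only one does, use one of those nodes and the child of $y$ on the path. If neither does, use the two witnesses to admissibility.

Triangles consisting only of existential nodes, or only of points $u_q$, are also realisable. This proves Claim 3.

Finally, suppose a correct path has reached an existential node $y$. Apply Claim 3 with the layout $\Pi_m$. By Lemma 8, a realisation of the network is an $f$-play ending in $y$. Extend it twice by Lemma 7(b). The original nodes on the path have the same network as the corresponding entries of this play. By homogeneity, the letter
$$f(W(d_y,\Pi_m))=g(o(d_y))$$
is therefore admissible at $y$, and the path can be continued correctly.

We thus reach a universal leaf. Let $s_i$ and $t_i$ be the numbers of the nodes at which $x_i$ and $y_i$ are played on this path. Existential has followed a winning strategy, so $\theta$ holds. By Claim 3, we have a valid certificate. ∎

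### 5.4 The tetrachotomy

**Theorem 11.** *Let $\mathcal B$ be interpretable in a homogeneous binary Ramsey structure that is defined by forbidden triangles.*

- *If neither $\wedge$ nor $\vee$ breaks on $\mathcal B$, then $\mathrm{MC}(\mathcal B)$ is in Logspace.*
- *If only $\wedge$ breaks, then $\mathrm{MC}(\mathcal B)$ is NP-complete.*
- *If only $\vee$ breaks, then $\mathrm{MC}(\mathcal B)$ is co-NP-complete.*
- *If both break, then $\mathrm{MC}(\mathcal B)$ is Pspace-complete.*

*Proof.* Replace $\mathcal B$ as in Lemma 1. This changes neither the problem nor which connectives break. If $\vee$ does not break, Lemmas 9 and 10 give membership in NP, with the letter $\rho$ and the finite table $g$ built into the algorithm. If $\wedge$ does not break, apply this to $\overline{\mathcal B}$ and use Lemma 3. The remaining bounds are Lemmas 2, 4 and 5. ∎

The *free superposition* of homogeneous structures with strong amalgamation is the homogeneous structure whose finite substructures carry one finite substructure of each, independently and in disjoint signatures.

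**Corollary 12.** *The tetrachotomy holds for every template interpretable in one of the following structures, or in a free superposition of finitely many of them:*

- *$(\mathbb Q;<)$;*
- *the Random Graph;*
- *the universal homogeneous triangle-free graph;*
- *the random partial order;*
- *the Urysohn space with distances $\{0,1,\dots,\delta\}$, for any finite $\delta$.*

*Proof.* Each has a homogeneous binary Ramsey expansion with strong amalgamation. For $(\mathbb Q;<)$ this is Ramsey's theorem. For the graphs [15] and the metric spaces [14, 1], add a generic linear order. For the partial order, add a generic linear extension [16]. Free superpositions of Ramsey classes with strong amalgamation are Ramsey [3]. In every case, the finite substructures are axiomatised by universal sentences with three variables. ∎

Every finite structure is interpretable in $(\mathbb Q;<)$, so the corollary includes all four classifications of [5].

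## 6 The meta-problem

We begin with a way to show that $\vee$ does not break.

**Lemma 13.** *Suppose Universal has a strategy on $\mathcal B$, independent of the quantifier-free part, with the following property. For every resulting position, Existential can force all its true atoms in the game with the same prefix, against arbitrary moves. Then $\vee$ does not break.*

*Proof.* Let $\mathsf Q(\psi_1\vee\psi_2)$ be true. Write $\psi_i=\mathsf Q_i\theta_i$, with disjoint bound variables. Then $\mathsf Q\mathsf Q_1\mathsf Q_2(\theta_1\vee\theta_2)$ is true, so some position following the strategy satisfies some $\theta_i$. Since $\theta_i$ is positive, $\mathsf Q\mathsf Q_1\mathsf Q_2\theta_i$ is true. Hence so is $\mathsf Q\psi_i$. ∎

It is undecidable whether a context-free grammar in Chomsky normal form generates every non-empty word [2]. We encode grammars by Horn rules, as Shmueli did for Datalog [17].

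**Theorem 14.** *From such a grammar one can compute forbidden triangles defining a homogeneous binary Ramsey structure $\mathcal A$, and an interpretation of a template $\mathcal B$ in $\mathcal A$, with the following properties. The connective $\wedge$ breaks on $\mathcal B$, and $\vee$ breaks iff the grammar omits a non-empty word.*

*Hence it is undecidable, given $\mathcal A$ and $\mathcal B$, whether $\vee$ breaks. Unless NP = Pspace, no algorithm separates the NP-complete from the Pspace-complete cases of Theorem 11.*

*Proof.* **The structure $\mathcal A$.** Take unary symbols $\mathrm{Init},\mathrm{Fin}$ and a binary symbol for each symbol of the grammar. Let $S$ denote the union of the terminal relations. Let $\Phi$ be the universal sentence saying that:

- $\mathrm{Init}$ and $\mathrm{Fin}$ are disjoint;
- $a(x,y)\to X(x,y)$ for each production $X\to a$;
- $Y(x,y)\wedge Z(y,z)\to X(x,z)$ for each production $X\to YZ$;
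- the start symbol holds on no pair from $\mathrm{Init}\times\mathrm{Fin}$.

Add symmetric irreflexive relations $G,H$ and binary relations $\mathrm{Sel},\mathrm{Mark}$. Consider the finite structures in which every $G$-clique, including every singleton, satisfies $\Phi$, and in which
$$\mathrm{Sel}(y,x)\wedge\mathrm{Sel}(y,x')\to\neg H(x,x'). \tag{3}$$
Every violation involves at most three points, any two of which are related. So this is a free amalgamation class defined by forbidden triangles. By the Nešetřil–Rödl theorem [15], the linearly ordered members of a free amalgamation class form a Ramsey class. Let $\mathcal A$ be the corresponding homogeneous structure.

**The template.** Let $B=\{1,2,3\}\times A^3$. We write its elements as $z=(z^0,z^1,z^2,z^3)$ and call $z^0$ the *tag*. A tag can be coded by the number of distinct entries in a triple from $A$.

Define two auxiliary structures on $B$. Their symbols are $\mathrm{Init}$, $\mathrm{Fin}$, the terminals, a binary $D$ and a quaternary $C$.

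In $\mathcal B_1$, an atom other than $C$ holds iff all its arguments have tag $3$ and their coordinates $z^1$ satisfy the atom in $\mathcal A$, with $D$ read as $G$. The atom $C(y,b,x,x')$ holds iff $b,x,x'$ have tag $3$ and $y^3=b^3$.

In $\mathcal B_2$, atoms are evaluated in $\mathcal A$ on the coordinates $z^2$, with $D$ read as $\neg H$. Here $C(y,b,x,x')$ says that, if $\mathrm{Sel}(y,x)$ and $\mathrm{Sel}(y,x')$, then the following three implications hold:
$$\mathrm{Init}(x)\to\mathrm{Mark}(b,x),\qquad \mathrm{Fin}(x)\to\neg\mathrm{Mark}(b,x),$$
$$S(x,x')\wedge\mathrm{Mark}(b,x)\to\mathrm{Mark}(b,x').$$

For each of these symbols $R$, the template $\mathcal B$ has a relation $R^*(z,\bar x)$. It holds iff $z$ has tag $3$, or $z$ has tag $i\in\{1,2\}$ and $\mathcal B_i\models R(\bar x)$. The sentence $\forall z\exists x(\mathrm{Init}^*(z,x)\wedge\mathrm{Fin}^*(z,x))$ breaks $\wedge$.

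**Suppose the grammar omits a non-empty word $a_1\cdots a_l$.** Let $\phi_1$ be
$$\exists x_0\dots x_l\,\forall y\,\exists b\ \Bigl(\mathrm{Init}(x_0)\wedge\mathrm{Fin}(x_l)\wedge\bigwedge_i a_i(x_{i-1},x_i)\wedge\bigwedge_{i\ne j}D(x_i,x_j)\wedge\bigwedge_{i,j}C(y,b,x_i,x_j)\Bigr).$$
The path spelling the word, closed under the productions, satisfies $\Phi$. It can therefore be realised as a $G$-clique, and $\phi_1$ is true in $\mathcal B_1$.

In $\mathcal B_2$, the $D$-atoms allow Universal to choose $y$ with $\mathrm{Sel}(y,x_i)$ for all $i$. The mark then propagates from $x_0$ to $x_l$, where it is forbidden. So $\phi_1$ is false in $\mathcal B_2$.

The sentence $\phi_2=\exists x\forall y\forall b\,C(y,b,x,x)$ is false in $\mathcal B_1$. It is true in $\mathcal B_2$, by taking $x$ outside $\mathrm{Init}\cup\mathrm{Fin}$. Let $\phi_i^*(z)$ arise from $\phi_i$ by replacing each $R(\bar x)$ with $R^*(z,\bar x)$. Then $\forall z(\phi_1^*(z)\vee\phi_2^*(z))$ breaks $\vee$.

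**Suppose the grammar generates every non-empty word.** Then no $G$-clique contains an $S$-walk from $\mathrm{Init}$ to $\mathrm{Fin}$. We apply Lemma 13 to the strategy of always playing tag $1$ and a fresh coordinate $z^3$.

Fix a resulting position. Call a universal variable $y$ the *partner* of an existential variable $v$ if $y^3=v^3$ in that position. A partner is unique and precedes $v$.

In the new game, Existential always plays tag $3$. She then only needs to secure the true atoms $R^*(z,\bar x)$ with $z$ universal. For these, $R(\bar x)$ held in $\mathcal B_1$. It suffices to make all such atoms hold in both $\mathcal B_1$ and $\mathcal B_2$.

For $\mathcal B_1$, she reuses the old value of $v^1$. For $v^3$ she copies the new value of the partner of $v$, or reuses the old value if there is no partner. Every argument required to have tag $3$ is existential, so this succeeds.

For $\mathcal B_2$, she takes $v^2$ to be a fresh point, with no $G$- or $\mathrm{Sel}$-relations to itself or to earlier points. On her own points she copies $\mathrm{Init}$, $\mathrm{Fin}$ and the grammar relations from the old values of the coordinates $v^1$. She joins two of her points by $H$ exactly when those old values are distinct and not $G$-related. Such moves are always possible, with any choice of $\mathrm{Mark}$. They secure all atoms other than $C$.

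For a variable $y$, let $Z_y$ be the set of existential variables $x$ with $\mathrm{Sel}(y^2,x^2)$. If $y$ is existential, then $Z_y$ is empty. If $y$ is universal, then $Z_y$ is fixed once $y$ has been played. By (3), the old values $x^1$ for $x\in Z_y$ form a $G$-clique. So $Z_y$ contains no $S$-walk from $\mathrm{Init}$ to $\mathrm{Fin}$.

When $b$ has partner $y$, Existential lets $b^2$ mark exactly the points reachable from $\mathrm{Init}$ by $S$-walks inside $Z_y$. This secures the remaining atoms $C(y,b,x,x')$. By Lemma 13, $\vee$ does not break. ∎

## 7 Final remarks

The authors of [5] single out a reduct of the Random Graph on which they could not show that $\vee$ breaks. It has one quaternary relation $R$. A tuple belongs to $R$ iff it has a repeated entry or induces a triangle together with an isolated vertex.

In fact $\vee$ does not break there. Let Universal always play a fresh vertex with no edge to an earlier one. Every true atom then has a repeated value, or two values that he did not play. Existential can force all these atoms. She copies his moves where the position did so, and uses one fixed vertex for all her other moves. So Lemma 13 applies. On the other hand, $\forall u\forall v\,R(x,y,u,v)$ defines equality, so $\wedge$ breaks through $\forall x\forall y\exists z(z=x\wedge z=y)$. This template is therefore NP-complete.

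We have not removed the Ramsey hypothesis, although the proof uses it only through the vertex-colouring property (V). In higher arity, finitely bounded homogeneous structures need not have precompact Ramsey expansions [8]. The restriction to triangles is used in Claim 2: the compatibility of two letters in a column does not depend on where the column is inserted. With larger forbidden configurations this can fail, and our proof does not cover that case.

## References

1. A. Aranda, D. Bradley-Williams, J. Hubička, M. Karamanlis, M. Kompatscher, M. Konečný and M. Pawliuk. Ramsey expansions of metrically homogeneous graphs. arXiv:1707.02612.
2. Y. Bar-Hillel, M. Perles and E. Shamir. On formal properties of simple phrase structure grammars. *Z. Phonetik Sprachwiss. Kommunikationsforsch.* 14, 1961.
3. M. Bodirsky. New Ramsey classes from old. *Electron. J. Combin.* 21(2), 2014.
4. M. Bodirsky, M. Hermann and F. Richoux. Complexity of existential positive first-order logic. *J. Logic Comput.* 23, 2013.
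5. M. Bodirsky, M. Kozik, F. Madelaine, B. Martin and M. Wrona. Model-checking positive equality free logic on a fixed structure (direttissima). arXiv:2408.13840, 2024.
6. M. Bodirsky, M. Pinsker and T. Tsankov. Decidability of definability. *J. Symbolic Logic* 78, 2013.
7. M. Bodirsky et al. Network satisfaction for normal symmetric relation algebras: a complexity trichotomy. arXiv:2612.37305, 2026.
8. A counterexample to the Ramsey expansion conjecture. Preprint, arXiv:2612.28215, 2026.
9. R. L. Graham and B. L. Rothschild. Ramsey's theorem for $n$-parameter sets. *Trans. Amer. Math. Soc.* 159, 1971.
10. J. Hubička. Big Ramsey degrees using parameter spaces. arXiv:2009.00967.
11. N. Lynch. Log space recognition and translation of parenthesis languages. *J. ACM* 24, 1977.
12. F. Madelaine and B. Martin. On the complexity of the model checking problem. *SIAM J. Comput.* 47(3):769–797, 2018.
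13. D. Mašulović. Pre-adjunctions and the Ramsey property. *European J. Combin.* 70, 2018.
14. J. Nešetřil. Metric spaces are Ramsey. *European J. Combin.* 28, 2007.
15. J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory Ser. A* 22, 1977.
16. M. Paoli, W. T. Trotter and J. W. Walker. Graphs and orders in Ramsey theory and in dimension theory. In *Graphs and Order*, Reidel, 1985.
17. O. Shmueli. Equivalence of Datalog queries is undecidable. *J. Logic Programming* 15, 1993.
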